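# Self-Certifying Q-Learning: Using the History of One Q-function to Eliminate the Overestimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successively pruned Q-learning replaces a Q-value by the minimum of its own last $K$ values. It was proposed to reduce overestimation without dividing the data among several Q-functions, and was analysed as if those values had independent errors. We study the actual, strongly dependent iterates and show that their minimum is a distribution-free confidence bound. 1) For $D$ state-action pairs and step size $\alpha$, overestimation disappears at the sharp critical recall $K=\ln D/\ln\frac1{1-\alpha}$, once the update is damped to second order in $\alpha$. 2) This gives a deterministic model-free algorithm whose estimates, with high probability, never exceed the true value of its own greedy policy. The guarantee holds on any data stream and for any nonnegative rewards of finite mean. 3) The algorithm has no bonus, no ensemble and no knowledge of the scale or tails of the rewards. Yet its leading terms are minimax optimal, up to logarithms, for value estimation, for offline learning and, when it is run on costs, for exploration. 4) Pruning also preserves the convergence of on-policy fitted evaluation at every recall and discount factor.

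## KEYWORDS

Q-learning; Overestimation; Successive pruning; Offline reinforcement learning; Exploration; Heavy tails

## 1 INTRODUCTION

Q-learning [25] maximizes over noisy estimates and therefore overestimates [21]. The usual remedies train several Q-functions [8, 10, 15] or subtract a penalty computed from assumed bounds on the noise [19, 27]. Xue, Zhang and Dong [26] asked whether the past of a single Q-function could do the job instead. Their *successively pruned Q-learning* evaluates an action by the minimum of its last $K$ values. They showed that the bias decreases with $K$ in a model that treats the errors of these values as independent.

The actual errors are far from independent. With bounded rewards, consecutive iterates differ by $O(\alpha)$, while the maximization bias can have order $\sqrt\alpha$ [28]. A fixed recall therefore changes the target by much less than the bias. Three questions remain. Can one history remove the overestimation completely? How much history is needed? Does learning have to slow down?

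We answer all three. Section 2 fixes the notation, including the number of states $S$, the number of pairs $D$ and the horizon $H=1/(1-\gamma)$. Section 3 finds the critical recall. Section 4 presents *self-certifying Q-learning* and analyses its bias and convergence. Section 5 treats offline learning, exploration and function approximation, and Section 6 concludes. Our contributions are the following.

- **The critical recall.** Above $\ln D/\ln\frac1{1-\alpha}$, no damped and pruned entry overestimates. Below it, some entry can exceed its true value by order $\sqrt\alpha$ throughout the recalled window (Theorem 1).
- **No overestimation at the optimal rate.** Our algorithm satisfies $Q_t\le Q^{\pi_t}\le Q^*$ at all times, where $\pi_t$ is its greedy policy (Theorem 2). For rewards in $[0,1]$ and $\varepsilon\le1/H$, it estimates $Q^*$ from $\tilde O(H^3D/\varepsilon^2)$ samples (Theorem 3). Under single-policy concentrability $C^*$, it finds an $\varepsilon$-optimal policy from $\tilde O(H^3SC^*/\varepsilon^2)$ samples (Corollary 1).
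- **Exploration from history alone.** Acting greedily on pruned costs gives regret $\tilde O(\sqrt{H^3DT}+H^4D)$ (Theorem 4). All these error bounds extend to heavy tails of unknown order, with no change to the algorithm.
- **Stability.** A minimum over consecutive target networks preserves the convergence of every weighted Euclidean contraction (Theorem 5).

**Related Work.** Averaged-DQN [1] and self-correcting Q-learning [30] also use past iterates, but do not obtain a confidence bound from them.

The closest results use independent batches. The range of batch estimates is a confidence interval under a median condition [14], and Chan [6] compares bandit arms through windows of past rewards. Cassel, Levy and Mansour [4] explore with the minimum of slightly shrunken batch means. Cassel and Rosenberg [5] obtain minimax episodic regret without bonuses by value iteration on an ensemble of stored datasets. RandQL [22] is model-free and bonus-free, but it uses a randomized ensemble and its regret bound misses the optimum by a power of the horizon. To our knowledge, no published model-free method attains the minimax rate without a bonus, an ensemble or injected noise.

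With explicit bonuses and bounded rewards, optimal leading terms are known for model-free offline learning [27] and discounted regret [12]. The latter result requires $T\gtrsim H^{13}D$, whereas ours requires $T\gtrsim H^5D$. It also covers a notion of regret for stationary policies that we do not treat. Heavy-tailed MDPs were studied with known moment parameters in [31]. Adapting to unknown parameters at no cost is impossible in general and becomes possible under one-sided conditions [9].

We borrow several tools. The step size $h/(h+n)$ follows [13]. Monotone values and the splitting of a target around a reference come from [20, 24, 29]. Martingale methods for passage times of autoregressions are classical [18]. Our damping plays the role of the enlarged denominator in Feige's inequality [7] and in [4]. The new ingredient is Lemma 1, which needs neither independent copies nor a fixed target.

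## 2 MARKOV DECISION PROCESS

An MDP has $S$ states, $A$ actions, $D=SA$ pairs $z=(s,a)$ and a discount factor $\gamma\in[0,1)$. A sample of $z$ is a draw $(r,s')$ from a fixed law, where $r\ge0$ has finite mean $R(z)$ and $s'$ has distribution $P_z$. The rewards may be unbounded above. Some one-sided restriction is needed for any nontrivial lower confidence bound [3].

We choose units so that $R\le1$. The algorithms commute with a rescaling of $r$, so they need not know this unit. The optimal values lie in $[0,H]$ and satisfy
$$Q^*(z)=R(z)+\gamma P_zV^*,\qquad V^*(s)=\max_aQ^*(s,a).\tag{1}$$
In the *cost version*, $r$ is a cost and every maximum over actions becomes a minimum. The action value of a policy $\pi$ is $Q^\pi$.

A *data stream* chooses $z_t=(s_t,a_t)$ in any way from the past and receives a fresh sample $(r_t,s'_t)$, for $t=1,\dots,T$. When we follow one pair, we condition on everything known just before each of its samples is drawn. For visits that never occur, inputs and noise terms are set to zero.

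The guarantees against overestimation need nothing more. For the error bounds, fix any $p\in(1,2]$ and $v$ such that $E|r-R(z)|^p\le v^p$ for all $z$. Rewards in $[0,1]$ allow $p=2$ and $v=1$. Let $\sigma(z)^2$ be the variance of $V^*$ under $P_z$. If $Q^*(s,a)\ge V^*(s)$, then $V^*(s)-P_zV^*\le1$, and hence
$$\sigma(z)^2\le P_z(V^{*2})-V^*(s)^2+2H.\tag{2}$$
The letter $C$ denotes universal constants, and $\tilde O$ hides logarithms.

## 3 ANALYSIS OF MAXIMIZATION BIAS

We first bound how long one running estimate can remain too high. We then apply the bound to a whole table.

### 3.1 Persistence of an overestimate

For deterministic step sizes $1>\alpha_1\ge\alpha_2\ge\dots>0$, consider the *damped update*
$$q_0=0,\qquad q_n=(1-\alpha_n)(q_{n-1}+\alpha_nX_n).\tag{3}$$
It differs from the ordinary update only by the term $-\alpha_n^2X_n$.

**Lemma 1.** *Suppose that:*

1) *$X_n\ge0$ is $\mathcal F_n$-measurable;*
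2) *$E[X_n\mid\mathcal F_{n-1}]\le\mu_n$, where $\mu_n$ is finite and $\mathcal F_{n-1}$-measurable;*
3) *$\mu_1\le\mu_2\le\cdots$.*

*Then, for $1\le m\le n$,*
$$\Pr\Big(\min_{m\le j\le n}q_j>\mu_n\Big)\le\frac1{\alpha_n}\prod_{j=m+1}^n(1-\alpha_j).\tag{4}$$

*Proof.* We may assume $\mu_1>0$, by adding a constant to every $\mu_j$ and letting it decrease to zero. Put $\rho_j=1-\alpha_j$, $y_0=0$ and $y_j=q_j/\mu_j$. By 2) and 3),
$$E[y_j\mid\mathcal F_{j-1}]\le\rho_j(y_{j-1}+\alpha_j).$$
In particular $Ey_j\le1$, by induction.

For $j\ge m$, let $G_j\in\mathcal F_{j-1}$ be the event that $q_{i-1}>\mu_i$ for all $m<i\le j$. Define
$$W_j=(y_j-\rho_j)^+\mathbf 1_{G_j}.$$
Let $j>m$. On $G_j$, the nonnegativity of $X_j$ gives $q_j\ge\rho_jq_{j-1}>\rho_j\mu_j$, so the positive part can be dropped. Therefore
$$E[W_j\mid\mathcal F_{j-1}]\le\rho_j(y_{j-1}-\rho_j)\mathbf 1_{G_j}\le\rho_jW_{j-1},$$
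where the last step uses $\rho_j\ge\rho_{j-1}$. Since $EW_m\le1$, we obtain $EW_n\le\prod_{j=m+1}^n\rho_j$.

On the event in (4), $G_n$ holds and $y_n>1$, so $W_n>\alpha_n$. Markov's inequality finishes the proof. ∎

### 3.2 The critical recall

Start from the zero table and use a constant step size $\alpha$. Let $Q^-(z)$ be the minimum of the last $K$ values of entry $z$, counted in updates of that entry. Use the target $X=r+\gamma Q^-(s',a')$, with $a'$ selected by any rule. The proposal of [26] uses the ordinary update and the action that is greedy for the current table. Put $\kappa=\ln\frac1{1-\alpha}$.

**Theorem 1.**

1) *Take any MDP and any stream that updates each entry at most $N$ times. With the damped update, $Q^-\le Q^*$ at all times, except with probability at most $DN(1-\alpha)^{K-1}/\alpha$.*
2) *With the ordinary update and $\alpha<1-\gamma$, the same holds for the inequality $Q^-\le Q^*+\alpha H/(1-\gamma-\alpha)$.*
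3) *Let $0<\epsilon<1$, $\alpha\le\epsilon^2/256$ and $K\le(1-\epsilon)\ln D/\kappa$. Let $\gamma=0$, let all rewards be Bernoulli$(1/2)$, and sample each pair $n\ge K+\lceil\alpha^{-1}\ln(8/\alpha)\rceil$ times. With either update,*
$$\Pr\Big(\max_z\,(Q^--Q^*)(z)\ge\frac{\epsilon\sqrt\alpha}{16}\Big)\ge1-\exp\big(-(\alpha/8)^4D^{\epsilon/4}\big).$$

Thus, for small $\alpha$ and $D\to\infty$ with $N/\alpha=D^{o(1)}$, the threshold is $\ln D/\kappa$, including the constant. Below it, every rule that returns a number within the range of the last $K$ values also overestimates. This includes averages, medians and delayed copies.

*Proof.* 1) Replace all targets after the first violation by zero. Each target of $z$ then has conditional mean at most $Q^*(z)$. A window containing the initial zero cannot cause a violation. Apply Lemma 1 with $\mu_j=Q^*(z)$ to each of the at most $DN$ other windows.

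2) The ordinary update is (3) with input $X/(1-\alpha)$. Put $c=\alpha H/(1-\gamma-\alpha)$. Before the first violation, this input has conditional mean at most $(Q^*(z)+\gamma c)/(1-\alpha)\le Q^*(z)+c$. Now argue as in 1).

3) Fix an entry, and let $\tilde q_j\in[0,1]$ be its ordinary iterates. The damped iterates are $(1-\alpha)\tilde q_j\ge\tilde q_j-\alpha$. Put
$$x=\frac{\epsilon\sqrt\alpha}8,\qquad Z_j=\tilde q_j-\frac12-x,\qquad m=n-K+1,\qquad n_0=\lceil\alpha^{-1}\ln(8/\alpha)\rceil.$$
Let $G$ be the event that $Z_j>0$ for all $m\le j\le n$. On $G$, the pruned entry overestimates by at least $x-\alpha\ge\epsilon\sqrt\alpha/16$.

Let $\Pr'$ be the law under which the last $n_0+K-1$ rewards have mean $\frac12+x$. Then $E'Z_m\ge-(1-\alpha)^{n_0}\ge-\alpha/8$. Given the past, $Z_m$ takes two values at distance $\alpha$, each with probability at least $3/8$. Hence $E'|Z_m|\ge3\alpha/8$, and so $E'Z_m^+\ge\alpha/8$.

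Under $\Pr'$, the process $e^{\kappa(j-m)}Z_j$, $m\le j\le n$, is a martingale. Stop it when it first becomes nonpositive. Since $Z_n\le1$, this gives $E'Z_m^+\le e^{\kappa K}\Pr'(G)$.

Put $k=2/\epsilon$. Under the original law, the likelihood ratio of one reward has $k$-th moment
$$\tfrac12\big[(1+2x)^k+(1-2x)^k\big]\le e^{2k^2x^2}.$$
Since $2kx^2=\epsilon\alpha/16$, Hölder's inequality gives
$$\frac\alpha8e^{-\kappa K}\le{\Pr}'(G)\le\Pr(G)^{1-\epsilon/2}e^{\epsilon\alpha(n_0+K)/16}\le\Pr(G)^{1-\epsilon/2}\,\frac8\alpha\,e^{\epsilon\kappa K/16}.$$
We have $(1-\epsilon)(1+\epsilon/16)\le(1-\epsilon/2)(1-\epsilon/4)$. It follows that $\Pr(G)\ge(\alpha/8)^4D^{-1+\epsilon/4}$. The $D$ entries are independent, which proves the claim. ∎

## 4 SELF-CERTIFYING Q-LEARNING

We now turn Lemma 1 into an efficient algorithm. Fix $\delta\in(0,1)$ and put
$$L=\Big\lceil\ln\frac{30DHT^3}\delta\Big\rceil,\qquad\eta=\frac1{100HL},\qquad\beta=DT^3e^{-L}\le\frac\delta{30}.$$

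A *pruner of speed* $h\ge12L$ runs (3) with $\alpha_n=h/(h+n)$. It divides the indices into consecutive blocks, and closes a block as soon as its step sizes sum to at least $L$. The recursion continues across blocks. The output $\underline q_n$ is the largest of the minima of $q_j$ over closed blocks, or zero if no block has closed. A pruner stores $O(1)$ numbers.

A slow pruner is accurate but lags behind a moving target, while a fast one is current but noisy. We therefore split the target around an old copy $U$ of the algorithm's own value function:
$$r+\gamma V(s')=\big[r+\gamma U(s')\big]+\gamma\big[V(s')-U(s')\big].$$
Every sample is used for both parts.

> **Algorithm 1: Self-Certifying Q-learning**
>
> Initialize $Q=0$ and $V^\circ=0$. Write $V(s)=\max_aQ(s,a)$. For $k\ge0$, *phase* $k$ of a pair consists of its visits numbered $2^k,\dots,2^{k+1}-1$.
>
> On a sample $(r,s')$ of $z=(s,a)$:
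>
> 1. If this visit starts a phase, set $U_z=V^\circ$. Start a slow pruner of speed $12L$ and a fast pruner of speed $12L/\eta$ for $z$.
> 2. Feed $r+\gamma U_z(s')$ to the slow pruner and $\gamma(V(s')-U_z(s'))$ to the fast pruner.
> 3. Set $Q(z)\leftarrow\max\{Q(z),\ \underline q^{\rm slow}+\underline q^{\rm fast}\}$.
> 4. If the number of visits to $s$ is now a power of two, set $V^\circ(s)\leftarrow V(s)$.

Each $V^\circ(s)$ changes at most $1+\log_2T$ times. If these values are stored with time stamps, each $U_z$ is represented by a single time stamp. The memory is therefore $O(D+S\log T)$ numbers.

Write $Q_t,V_t,V_t^\circ$ for the tables at the start of step $t$. They are nondecreasing in $t$, and $0\le U_z\le V_t^\circ\le V_t$. In particular, both inputs in step 2 are nonnegative.

### 4.1 Bias analysis

**Theorem 2.** *Take any MDP with nonnegative rewards of finite mean, and any data stream. With probability at least $1-12\beta\ge1-\delta$, for all $t\le T+1$ and every policy $\pi_t$ greedy for $Q_t$,*
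$$Q_t\le Q^{\pi_t}\le Q^*.$$
*In the cost version, $Q_t\le Q^*$ holds with the same probability.*

*Proof.* Within a phase of $z$, the slow input has the fixed conditional mean $R(z)+\gamma P_zU_z$. The fast input has the predictable, nondecreasing mean $\gamma P_z(V_t-U_z)$. Lemma 1 applies to both.

For a block ending at $n\le T$, the right side of (4) is at most $2Te^{1-L}\le6Te^{-L}$. There are at most $2DT$ possible pruners, each with at most $T$ blocks. So with probability at least $1-12\beta$, no output ever exceeds the current mean of its input.

Adding the two means and using the monotonicity of $V_t$ gives
$$Q_t\le R+\gamma PV_t\qquad\text{for all }t.\tag{5}$$
The right side is the optimal Bellman operator applied to $Q_t$. It is also the Bellman operator of $\pi_t$ applied to $Q_t$. Both operators are monotone contractions, so iterating them proves the claims. ∎

### 4.2 Convergence rate

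Lemmas 2 and 3 bound how far a pruner can fall below its mean. Lemma 4 combines them into one inequality per pair, valid on every stream. All our rates follow from that inequality.

**Lemma 2.** *Let $\xi_i\ge-B$ be finitely many martingale differences, with $m_i=E[|\xi_i|^p\mid\mathcal F_{i-1}]$ and $1<p\le2$. Fix weights $0\le w_i\le a$ and $0<\lambda\le1/B$. With probability at least $1-e^{-L}$,*
$$-\sum_iw_i\xi_i\le\lambda^{p-1}\sum_iw_im_i+\frac{aL}\lambda.\tag{6}$$

*Proof.* For $y\le1$ we have $e^y\le1+y+|y|^p$. Taking $y=-\lambda w_i\xi_i/a$ gives $E[e^y\mid\mathcal F_{i-1}]\le\exp(\lambda^pw_im_i/a)$. Apply Markov's inequality to the resulting exponential supermartingale. ∎

We also use a standard consequence. Let $Y_t\in[0,B]$ have conditional mean $y_t$, and let $0<\theta\le1/2$. Apply (6) to $\pm(Y_t-y_t)$ with $p=2$ and $\lambda=\theta/B$. With probability at least $1-2e^{-L}$,
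$$\sum Y_t\le(1+2\theta)\sum y_t+\frac{2BL}\theta,\qquad\sum y_t\le(1+2\theta)\sum Y_t+\frac{2BL}\theta.\tag{7}$$

**Lemma 3.** *For a pruner of speed $h$ and $24L\le n\le T$, there is a deterministic set $\mathcal W$ of at most $n$ weight vectors such that $\underline q_n\ge\min_{w\in\mathcal W}\sum_iw_iX_i$. Each $w\in\mathcal W$ satisfies:*

1) *$w_i=0$ unless $n-6L-3Ln/h<i\le n$;*
2) *$0\le w_i\le2h/n$;*
3) *$1-3h/n\le\sum_iw_i\le1$.*

*Proof.* Put $K=\lceil L/\alpha_n\rceil$. Then $K\le2L+Ln/h\le n/6$. Any $K$ consecutive step sizes up to index $n$ sum to at least $L$. The last closed block therefore lies in $(n-2K,n]$, and $\underline q_n\ge q_j$ for some $j$ in that interval.

Put $m=n-3K\ge n/2$. Dropping the inputs up to index $m$ gives
$$q_j\ge\sum_{i=m+1}^jw_iX_i,\qquad w_i=\alpha_i\prod_{l=i}^j(1-\alpha_l).$$
Property 1) is immediate, and $w_i\le\alpha_{m+1}\le2h/n$. Finally,
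$$\sum_i\frac{w_i}{1-\alpha_i}=1-\prod_{l=m+1}^j(1-\alpha_l)\in[1-e^{-L},1].$$
Since $e^{-L}\le h/n$, property 3) follows. ∎

Define
$$e_t=(Q^*-Q_t)^+,\quad\Delta_t=(V^*-V_t)^+,\quad\Delta_t^\circ=(V^*-V_t^\circ)^+,\quad f_t=\Delta_t+6\eta\Delta_t^\circ.$$
All four are nonincreasing in $t$. The first three lie in $[0,H]$, and $f_t$ lies in $[0,2H]$. On the event of Theorem 2 the positive parts can be dropped.

At the $j$-th visit to $s$, the value $V^\circ(s)$ is at least the value that $V(s)$ had at the start of visit $\lceil j/2\rceil$. Hence
$$\sum_{t:s_t=s}\Delta_t^\circ(s)\le2\sum_{t:s_t=s}\Delta_t(s).\tag{8}$$

**Lemma 4.** *Let $N_z$ be the number of visits to $z$. In both the reward and the cost version, with probability at least $1-16\beta$, the conclusion of Theorem 2 holds and every pair satisfies*
$$\sum_{t:z_t=z}e_t(z)\le\gamma\sum_{t:z_t=z}P_zf_t+C\Big(vLN_z^{1/p}+\sigma(z)L\sqrt{N_z}+H^3L^6\Big).\tag{9}$$

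*Proof.* Fix $z$ and a phase $k$, with visit times $t_1<\dots<t_M$, where $M\le2^k$. Put
$$\phi=\Delta^\circ_{t_1},\qquad u=P_z\phi,\qquad d_i=P_z\Delta_{t_i}.$$
Then $u\ge d_1\ge d_2\ge\cdots$. Set $d_i=d_1$ for $i\le0$. On the event of Theorem 2, the two inputs at visit $i$ are
$$r+\gamma V^*(s')-\gamma\phi(s')\qquad\text{and}\qquad\gamma(\phi-\Delta_{t_i})(s').$$
These expressions have conditional means $Q^*(z)-\gamma u$ and $\gamma(u-d_i)$, both in $[0,H]$.

We apply Lemma 2 to the centred versions of the three terms in the first expression and to that of the second expression. We do so for every pair, phase, $n$ and weight vector of Lemma 3. The total failure probability is at most $4\beta$.

*The slow pruner.* Here $aL=x:=24L^2/n$, and we take $B=H$.

- For $r$, take $\lambda=\min(1/H,\,x^{1/p}/v)$. The right side of (6) is at most $2vx^{1-1/p}+Hx$.
- For $\gamma V^*(s')$, the same choice with $(2,\sigma(z))$ in place of $(p,v)$ gives $2\sigma(z)\sqrt x+Hx$.
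- The variance of $\gamma\phi(s')$ is at most $H\gamma u$. Exponent $2$ and $\lambda=\eta/H$ give $\eta\gamma u+Hx/\eta$.

The missing weight in Lemma 3 costs at most $36HL/n$. Thus
$$\underline q_n^{\rm slow}\ge Q^*(z)-\gamma u-\eta\gamma u-Cb(n),\qquad b(n)=vLn^{1/p-1}+\frac{\sigma(z)L}{\sqrt n}+\frac{H^3L^4}n.$$

*The fast pruner.* Put $\ell=\lceil6L+\eta2^k/4\rceil$. The weights are supported on $i\ge n+1-\ell$, where the mean is at least $\gamma(u-d_{n+1-\ell})$. The variance is again at most $H\gamma u$. Take exponent $2$, $\lambda=\eta/H$ and $a=24L/(\eta n)$. Including the missing weight, we obtain
$$\underline q_n^{\rm fast}\ge\gamma(u-d_{n+1-\ell})-\eta\gamma u-\frac{CH^3L^4}n.$$

*Summation.* When the two bounds are added, the term $\gamma u$ cancels. For $1\le n<M$,
$$e_{t_{n+1}}(z)\le\gamma d_{n+1-\ell}+2\eta\gamma u+Cb(n).$$
For $n<24L$ this holds simply because $e_t\le H$. We also have $e_{t_1}(z)\le H$ and $\sum_{i=1}^Md_{i-\ell}\le\sum_{i=1}^Md_i+\ell u$. Therefore
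$$\sum_{i=1}^Me_{t_i}(z)\le\gamma\sum_{i=1}^Md_i+3\eta\gamma2^ku+C\big(vL2^{k/p}+\sigma(z)L2^{k/2}+H^3L^5\big).$$
If $k\ge1$, the preceding phase contains $2^{k-1}$ visits, each with $P_z\Delta_t^\circ\ge u$. So $2^ku$ is at most twice the sum of $P_z\Delta_t^\circ$ over that phase. If $k=0$, use $u\le H$. Summing over the at most $L$ phases, all of which have $2^k\le N_z$, gives (9). ∎

Suppose now that the pairs $z_t$ are drawn independently from a distribution $\nu$. Fix a deterministic optimal policy $\pi^*$, with transition matrix $P^*$, and write $z_s=(s,\pi^*(s))$. With $n_z=T\nu(z)$, define
$$g(z)=\min\Big\{H,\ vLn_z^{1/p-1}+\frac{\sigma(z)L}{\sqrt{n_z}}+\frac{H^3L^6}{n_z}\Big\},\qquad g^*(s)=g(z_s),$$
where $g(z)=H$ if $n_z=0$. Also define
$$\mathcal E(x)=L\sqrt{H^3x}+HvLx^{1-1/p}+H^4L^6x.$$

**Theorem 3.** *With probability at least $1-\delta$, the conclusion of Theorem 2 holds, and:*

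1) *$0\le V^*-V^{\pi_{T+1}}\le V^*-V_{T+1}\le C(I-\gamma P^*)^{-1}g^*$;*
2) *$\|Q^*-Q_{T+1}\|_\infty\le C\,\mathcal E(1/\min_zn_z)$, provided that every $n_z>0$.*

*Proof.* A bar denotes an average over $t=1,\dots,T$. We condition before $z_t$ is drawn and apply (7) to the following sequences:

- with $\theta=\eta$, to $\mathbf 1_{z_t=z}\,e_t(z)$ and $\mathbf 1_{z_t=z}\,P_zf_t$;
- with $\theta=1/2$, to $\mathbf 1_{z_t=z}$, $\mathbf 1_{s_t=s}\,\Delta_t(s)$ and $\mathbf 1_{s_t=s}\,\Delta_t^\circ(s)$.

Together with Lemma 4, the failure probability is at most $26\beta\le\delta$.

If $g(z)<H$, then $n_z\ge L$, so $N_z\le2n_z+4L\le6n_z$. Dividing (9) by $n_z$ then gives
$$\bar e(z)\le\gamma(1+2\eta)^2P_z\bar f+Cg(z).\tag{10}$$
If $g(z)=H$, inequality (10) is trivial.

By (7) and (8), $\bar\Delta^\circ(s)\le8\bar\Delta(s)+20HL/n_{z_s}$. Moreover $\bar\Delta^\circ\le H$ and $\Delta_t(s)\le e_t(z_s)$. Hence
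$$\bar f(s)\le(1+48\eta)\bar e(z_s)+2g^*(s).$$
Since $(1+2\eta)^2(1+48\eta)\le1+100\eta$, combining this with (10) yields
$$\bar f\le\gamma\Big(1+\frac1{HL}\Big)P^*\bar f+Cg^*.$$
Iterate $\lceil HL\rceil$ times. The powers of $1+1/(HL)$ stay below $e^2$. The remainder is at most $2e^2He^{-L}\le1/T\le\min_sg^*(s)$. Thus
$$\Delta_{T+1}\le\bar f\le C(I-\gamma P^*)^{-1}g^*.\tag{11}$$
With Theorem 2, this proves 1).

For an initial distribution $\zeta$, put
$$d_\zeta=(1-\gamma)\zeta(I-\gamma P^*)^{-1},\qquad x_\zeta=\sum_{s:\,d_\zeta(s)>0}\frac{d_\zeta(s)}{n_{z_s}}.$$
By (2), $\sigma(z_s)^2\le[(\gamma P^*-I)V^{*2}](s)+3H$. The first term has nonpositive mean under $d_\zeta$, so $\sum_sd_\zeta(s)\sigma(z_s)^2\le3H$. The inequalities of Cauchy–Schwarz and Jensen now give
$$\zeta(I-\gamma P^*)^{-1}g^*=H\sum_sd_\zeta(s)g^*(s)\le2\mathcal E(x_\zeta).\tag{12}$$
Let $x=1/\min_zn_z$. Taking point masses for $\zeta$ in (11) and (12) gives $\|\bar f\|_\infty\le C\mathcal E(x)$. Since $e_{T+1}\le\bar e$ and $g\le\mathcal E(x)$, inequality (10) proves 2). ∎

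For uniform sampling and rewards in $[0,1]$, accuracy $\varepsilon$ therefore needs
$$T=\tilde O\Big(\frac{H^3D}{\varepsilon^2}+\frac{H^4D}\varepsilon\Big)$$
samples. For $\varepsilon\le1/H$ this matches the minimax lower bound [2] up to logarithms. Synchronous Q-learning needs order $H^4D/\varepsilon^2$ in the worst case [16]. The overestimation can thus be eliminated while a factor $H$ is gained.

## 5 GENERALIZED TO OFFLINE LEARNING, EXPLORATION AND TARGET NETWORKS

An underestimate of rewards is pessimistic, and an underestimate of costs is optimistic. Algorithm 1 therefore serves both offline learning and exploration. We treat these in turn, and then consider function approximation.

### 5.1 Offline learning without penalties

Offline data may miss most pairs. The data have *single-policy concentrability* $C^*$ for an initial distribution $\zeta$ if $d_\zeta(s)\le C^*\nu(z_s)$ for all $s$ [19].

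**Corollary 1.** *Under this condition, with probability at least $1-\delta$,*
$$\zeta\big(V^*-V^{\pi_{T+1}}\big)\le\zeta\big(V^*-V_{T+1}\big)\le C\,\mathcal E(SC^*/T).$$

*Proof.* We have $x_\zeta\le SC^*/T$. Apply Theorem 3 and (12). ∎

For rewards in $[0,1]$, the leading term is $\tilde O(\sqrt{H^3SC^*/T})$. This matches the lower bound for $C^*\ge2$ [19]; see also [17]. The learner also obtains $\zeta V_{T+1}$, a computable lower bound on the value of its policy that has the same accuracy.

### 5.2 Exploration without bonuses

Use the cost version along a single trajectory, with $s_{t+1}=s'_t$ and
$$a_t\in\arg\min_aQ_t(s_t,a).$$
Ties may be broken arbitrarily. Rewards in $[0,1]$ are covered by taking the cost $1-r$. Let $\mathrm{gap}_t=Q^*(z_t)-V^*(s_t)\ge0$.

**Theorem 4.** *With probability at least $1-\delta$,*
$$\sum_{t=1}^T\mathrm{gap}_t\le C\Big(L\sqrt{HDT}+vLD^{1-1/p}T^{1/p}+H^3DL^6\Big).$$

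*Proof.* Work on the event of Lemma 4. Greedy selection gives $e_t(z_t)=\mathrm{gap}_t+\Delta_t(s_t)$. Put $\Sigma=\sum_t\sigma(z_t)^2$. Summing (9) over $z$ and applying Hölder's inequality yields
$$\sum_t\mathrm{gap}_t+\sum_t\Delta_t(s_t)\le\gamma\sum_tP_{z_t}f_t+C\Big(vLD^{1-1/p}T^{1/p}+L\sqrt{D\Sigma}+H^3DL^6\Big).\tag{13}$$

By (7),
$$\sum_tP_{z_t}f_t\le(1+2\eta)\sum_tf_t(s_{t+1})+\frac{4HL}\eta.$$
Each coordinate of $f_t$ is nonincreasing and lies in $[0,2H]$. Together with (8), this gives
$$\sum_tf_t(s_{t+1})\le\sum_tf_t(s_t)+2H(S+1)\le(1+12\eta)\sum_t\Delta_t(s_t)+2H(S+1).$$
Since $\gamma(1+2\eta)(1+12\eta)\le1$, the sum $\sum_t\Delta_t(s_t)$ cancels from (13). The additive terms are absorbed by $CH^3DL^6$.

It remains to bound $\Sigma$. In the cost version, (2) holds for every pair. Telescoping gives
$$\Sigma\le2HT+H^2-\sum_t\xi_t,\qquad\xi_t=V^*(s_{t+1})^2-P_{z_t}(V^{*2}).$$
We have $\xi_t\ge-H^2$. Squaring is $2H$-Lipschitz on $[0,H]$, so the conditional variance of $\xi_t$ is at most $4H^2\sigma(z_t)^2$. Lemma 2 with exponent $2$ and $\lambda=1/(8H^2)$ gives $-\sum_t\xi_t\le\Sigma/2+8H^2L$. Hence $\Sigma\le4HT+18H^2L$.

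Substituting this into (13) proves the bound. The failure probability is at most $16\beta+3e^{-L}\le\delta$. ∎

The expected discounted regret in the sense of [11] is
$$E\sum_{t\le T}\Big(\sum_{i\ge0}\gamma^ir_{t+i}-V^*(s_t)\Big)=\sum_{t\le T}\sum_{i\ge0}\gamma^iE\,\mathrm{gap}_{t+i}\le H\,E\sum_{t\le T}\mathrm{gap}_t+H^3,$$
however the agent acts after time $T$. For costs in $[0,1]$ and $\delta=1/(2T)$, it is $\tilde O(\sqrt{H^3DT}+H^4D)$. This matches the lower bound of [11] up to logarithms once $T\ge H^5D$.

### 5.3 Pruning over target networks

Consider the critic of a fixed policy, fitted by exact least squares under a stationary distribution of that policy. One fit applies the map $F=\Pi\mathcal T^\pi$. Here $\mathcal T^\pi$ is the Bellman operator of the policy, and $\Pi$ is the projection onto a closed convex class, such as a linear span. On the support of that distribution, $F$ is a $\gamma$-contraction in the weighted Euclidean norm, because $\mathcal T^\pi$ is one [23] and $\Pi$ is nonexpansive.

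A pointwise minimum of $K$ functions can enlarge Euclidean errors by a factor $\sqrt K$. The direct argument for a pruned critic therefore needs $\gamma<K^{-1/2}$. For consecutive target networks this restriction is unnecessary.

**Theorem 5.** *Let $0<\gamma<1$, and let $F$ be a $\gamma$-contraction in a weighted Euclidean norm, with fixed point $x^*$. For every $K$ and all initial vectors $x_0,\dots,x_{K-1}$, the iteration*
$$y_n=\min(x_n,\dots,x_{n-K+1}),\qquad x_{n+1}=F(y_n)$$
*satisfies $\|x_n-x^*\|=O(\gamma^{n/K})$.*

*Proof.* Fix a coordinate and $n\ge K$. If $y_n<y_{n-1}$, then $y_n=x_n$ and $y_{n-1}\le x_{n-1}$. If $y_n>y_{n-1}$, then $y_{n-1}=x_{n-K}$ and $y_n\le x_{n-K+1}$. Hence
$$(y_n-y_{n-1})^-\le(x_n-x_{n-1})^-,\qquad(y_n-y_{n-1})^+\le(x_{n-K+1}-x_{n-K})^+.$$
Put $a_n=\|(x_n-x_{n-1})^+\|^2$ and $b_n=\|(x_n-x_{n-1})^-\|^2$. Contraction gives
$$a_{n+1}+b_{n+1}\le\gamma^2(b_n+a_{n-K+1}).$$
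Let $\theta=\gamma^{2/K}$ and $J_n=b_n+\sum_{j=0}^{K-1}\theta^ja_{n-j}$. Then
$$J_{n+1}\le\theta^K(b_n+a_{n-K+1})+\theta\sum_{j=0}^{K-2}\theta^ja_{n-j}\le\theta J_n.$$
Since $\|x_n-x_{n-1}\|^2\le J_n$, the sequence converges at the stated rate. By continuity, its limit is a fixed point of $F$. ∎

## 6 CONCLUSION

The history of one Q-function is enough to eliminate overestimation. The required recall is $\ln D/\ln\frac1{1-\alpha}$, and the resulting confidence bound needs only nonnegativity and a finite mean. Combined with a delayed copy of the algorithm's own values, it attains the minimax leading terms, up to logarithms, for estimation, offline learning and exploration.

Three questions remain open. 1) We have not optimized the logarithms or the lower-order terms, and model-based offline methods cover a wider range of accuracies [17]. 2) The optimal rates are proved for Algorithm 1, which splits the target into two parts. We do not claim them for the update of [26]. 3) Theorem 5 concerns exact fits for a fixed policy. A confidence guarantee under function approximation would need a new argument, because projections do not preserve order.
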